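# Tight Independence Bounds for Structured Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Globerson, Roughgarden, Sontag and Yildirim showed that binary labels on a grid can be recovered with small Hamming error from pairwise observations that are corrupted independently. We ask how much of this independence is needed.

Suppose that each edge is corrupted with a small probability $p$, and that the corruptions are only $k$-wise independent. For the $d$-dimensional grid of side $n$, with $d\ge2$, we show that the independence required to recover the labels up to a global sign is

$$k=\Theta\left(\Big(\frac{\log n}{\log (1/p)}\Big)^{1/\log_2 d}\right).$$

Above this order, a polynomial-time algorithm achieves the error rate that is optimal under full independence. Below it, there is a noise distribution under which no algorithm does noticeably better than guessing. The lower bound holds on every graph whose balls of radius $r$ have size $O(r^d)$. It also shows that the independence needed to determine the crossing probability of off-critical planar percolation is $\Theta(\log n)$. The previous lower bound was $2^{\sqrt{\log\log n}}$.

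## 1 Introduction

A structured predictor infers many labels at once from evidence about how they relate to each other. In image segmentation, for example, a local classifier reports whether two adjacent pixels belong to the same object, and the predictor reconciles these reports. Globerson, Roughgarden, Sontag and Yildirim [10] introduced a model of this task. Each node of a known graph has a hidden binary label, and each edge reports whether its endpoints agree. Each report is wrong with probability $p$. On a two-dimensional grid with $N$ nodes, they proved that the optimal Hamming error is $\Theta(p^2N)$ and can be attained in polynomial time.

In this model the mistakes are mutually independent. That assumption concerns the joint law of all the edges, and data can hardly confirm it. At best, one can check that small groups of mistakes look independent. The authors of [10] observe that their proofs use little about the noise, and that negative correlation, for instance, does no harm. Their grid analysis does, however, need a tail bound for every cut, including cuts that cross the whole grid. So we ask: *if every $k$ of the edges are corrupted independently, how large must $k$ be for recovery to remain possible?*

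The answer depends on the graph. On an expander, the argument of [10] bounds the error by the number of corrupted edges, so $k=1$ suffices. Our main result determines the answer for grids of every dimension, up to a constant factor. For small constant $p$, it is $\Theta(\log n)$ for images and $\Theta((\log n)^{0.63\ldots})$ for volumes. In dimension $d$ the exponent is $1/\log_2d$. Equivalently, $k$-wise independence allows labels to be compared across a distance of $(1/p)^{\Theta(k^{\log_2d})}$, and no farther.

The algorithm suggests where the exponent comes from. If edges are wrong at rate $\pi$, then a box of side $L$ somewhat below $1/\pi$ typically has too few wrong edges to be cut in half. It can be decoded and contracted to a single node. To bound the probability of failure, we square a centered sum over the box. This doubles the independence that the analysis uses. If the summands fluctuate on the scale $\pi$, it yields a new error rate of about $\pi^2L^{2-d}\approx\pi^d$. Thus doubling $k$ raises the error rate to the power $d$.

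Most of the work goes into showing that no other algorithm does better. We construct a sparse random set of edges that is exactly $k$-wise independent, yet always cuts the grid into pieces of the size that this calculation predicts.

## 2 Related Work

**Recovery from Noisy Edges:** Later work on the model of [10] treats sparse graphs with node observations [8], categorical labels [11], and exact recovery [5]. These papers assume independent noise. So do Abbe, Massoulié, Montanari, Sly and Srivastava [1], who study group synchronization on grids. We borrow from their planar algorithm the scheme of decoding blocks and then aligning their signs recursively. Our block sizes grow much faster when $d\ge3$, and our analysis uses only low-degree polynomials of the noise.

**Percolation with Limited Independence:** The closest earlier work is by Benjamini, Gurel-Gurevich and Peled [6]. They show that for every fixed $k$ and every density, $k$-wise independent percolation on $\mathbb Z^d$ can be made to have, or not to have, an infinite cluster. For crossings of the $n\times n$ grid away from criticality, they prove that independence $\omega(\log n)$ is sufficient and $2^{\sqrt{\log\log n}}$ is necessary [6, Theorem 20]. We know of no later improvement. Like theirs, our construction increases the independence in rounds. Their rounds add codewords, while ours cancel moments locally. Connectivity under limited independence has also been studied for random graphs [3] and in sparsification [7].

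**Prescribing Low-Order Moments:** Alon et al. [2] and O'Donnell and Zhao [14] make a distribution $k$-wise independent by mixing in a correction. In [14], hypercontractivity shows that a correction with the opposite moments exists. Lemma 4.8 is a version of that fact which also controls the influence of each coordinate. We need this control in order to iterate.

**Multiscale Constructions:** Our random partitions are those of Linial and Saks [12] and Bartal [4]. Hierarchies of well-separated islands go back to work on fault-tolerant automata [9]. The enumeration in Lemma 4.12 is of the kind used in cluster expansions.

## 3 Preliminaries

**The Generative Model and Hamming Error:** A random vector of bits is *$(k,p)$-independent* if each coordinate equals 1 with probability $p$ and every set of at most $k$ coordinates is independent. Let $G=(V,E)$ have $N$ nodes and ground truth $Y\in\{-1,+1\}^V$. Given a $(k,p)$-independent $B\in\{0,1\}^E$, we observe

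$$X_{uv}=Y_uY_v(-1)^{B_{uv}}\qquad (uv\in E).$$

An edge with $B_e=1$ is *bad*. The observations do not distinguish $Y$ from $-Y$, so we let $H(\hat Y,Y)$ be the Hamming distance from $\hat Y$ to the nearer of the two. The *error* of an algorithm is the maximum over $Y$ of $\mathbf E\,H(\hat Y,Y)$. This is the regime of [10] in which node observations are uninformative. We restore them in Section 5.1.

Throughout, $d\ge2$ is a fixed integer and $\alpha=\log_2d$. Constants $c,C$, and those hidden by $O(\cdot)$, depend only on $d$ and on the growth constant $\kappa$ of Section 4.3.

**Polynomials and Moments:** We write $\mathbf E_0$ and $\|\cdot\|_r$ for expectations and norms under fully independent bits. A polynomial of degree at most $k$ has the same expectation under $k$-wise independence as under full independence.

For bits of mean $\varepsilon\le1/2$, the functions $\chi_S(z)=\prod_{x\in S}(z_x-\varepsilon)/\sqrt{\varepsilon(1-\varepsilon)}$ form an orthonormal basis. A vector $Z$ is $(k,\varepsilon)$-independent if and only if $\mathbf E\chi_S(Z)=0$ whenever $1\le|S|\le k$. For $g=\sum_S\hat g(S)\chi_S$, the influence of $x$ is

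$$\mathrm{Inf}_x(g)=\sum_{S\ni x}\hat g(S)^2=\varepsilon(1-\varepsilon)\,\mathbf E_0(\partial_xg)^2,$$

where $\partial_xg$ is the difference between the values of $g$ at $z_x=1$ and $z_x=0$.

We use two standard inequalities. By hypercontractivity [13, Theorem 10.21], every $g$ of degree at most $s$ satisfies

$$\mathbf E_0g^4\le(9/\varepsilon)^s(\mathbf E_0g^2)^2.\tag{1}$$

By the Marcinkiewicz–Zygmund inequality, independent mean-zero variables satisfy

$$\|\xi_1+\dots+\xi_m\|_r\le2\sqrt{rm}\,\max_j\|\xi_j\|_r\qquad(r\ge2).\tag{2}$$

**A First Obstruction:** Suppose that $1/(2p)$ is an integer, and tile the grid by cubes of that side with a uniformly random shift. Replace each observation between two different cubes by a fair coin. This noise is $(1,p)$-independent, and it hides the relative signs of the cubes completely. It is far from pairwise independent, because edges in the same wall tend to be bad together. Our lower bound removes such correlations while keeping the walls intact.

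## 4 The Independence Threshold in Grid Graphs

Let $G$ be the grid $[n]^d$, so that $N=n^d$. Assume $n\ge1/p$ and put

$$K=\left(\frac{\ln n}{\ln(1/p)}\right)^{1/\alpha}.$$

We show that $k\ge CK$ suffices for recovery and that $k\le cK$ does not.

### 4.1 The Algorithm

The algorithm knows $p$ but not the law of $B$. It uses three operations.

**Cleaning:** The endpoints $u$ and $v=u+e_1$ of an edge are joined by $2d$ edge-disjoint paths. One is the edge itself. Another $2d-2$ have the form $u,\,u\pm e_j,\,v\pm e_j,\,v$ with $j\ne1$. The last has length nine and corners $u-e_1$, $u-e_1+2e_2$, $v+e_1+2e_2$ and $v+e_1$. Edges in other directions are treated in the same way. Whenever these paths fit in the grid, replace $X_{uv}$ by the majority of the products of $X$ along them. Ties, here and below, are broken arbitrarily.

**Solving a Box:** Let $R$ be a box. For $u,v\in R$, let $Y^u_v$ be the product of the observations along the path from $u$ to $v$ that corrects coordinates $1,\dots,d$ in order. Among the labelings $Y^u$, let $\hat Y^R$ be one that minimizes $\sum_{w\in R}H(Y^u,Y^w)$.

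**Coarsening by a Factor $L$:** Given an instance on $[m]^d$ with $m\ge L$, cut $[m]$ into $\lfloor m/L\rfloor$ intervals with lengths in $[L,2L)$. The resulting boxes are the nodes of a smaller grid. For adjacent boxes $Q,Q'$, solve $Q$, $Q'$ and $R=Q\cup Q'$, and set

$$X'_{QQ'}=\operatorname{sign}\Big(\sum_{v\in Q}\hat Y^Q_v\hat Y^R_v\Big)\cdot\operatorname{sign}\Big(\sum_{v\in Q'}\hat Y^{Q'}_v\hat Y^R_v\Big).$$

To specify the factors, put

$$\Delta=d\,3^d,\qquad\pi_i=p^{\,d^i+(d+1)2^i}\ \ (i\ge2),\qquad\pi_1=p^{2d+1}\pi_2.$$

Let $L_0\ge10$ be a sufficiently large constant. For $d=2$, let $L_i=48(\Delta+1)$ for all $i\ge1$. For $d\ge3$, let $L_1=\lceil1/(p\pi_2)\rceil$ and $L_i=\lceil p^{-d^i-2^i}\rceil$ for $i\ge2$. Let $I$ be the least integer $I\ge2$ with $p^{-d^I}\ge n$. These choices give

$$\pi_iL_i=O(p^{d2^i})\ \ (i\ge1),\qquad\pi_In\le p^{d2^I},\qquad2^I\le4K.\tag{3}$$

> **Algorithm 1.** Clean the observations and call the result the level-0 instance. To label the level-$i$ instance, on $[n_i]^d$:
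>
> 1. If $i=I$ or $n_i<L_i$, solve the whole grid as one box.
> 2. Otherwise, coarsen by $L_i$ to get the level-$(i+1)$ instance, and recursively compute its labeling $\hat Y'$. Give each $v\in Q$ the label $\hat Y'_Q\hat Y^Q_v$.

The running time is polynomial in $N$.

### 4.2 An Upper Bound on the Error

**Theorem 4.1.** *There are $p_0,C>0$ such that, if $p\le p_0$ and $k\ge CK$, then Algorithm 1 has error $O(p^dN+pN/n)$ under every $(k,p)$-independent noise.*

The second term comes from the boundary of the grid. The first is unavoidable even under full independence, by the argument of [10, Section 4.3] applied to nodes with exactly $d$ bad edges.

We give each coarsened instance a ground truth. Let $Y'_Q$ be the sign for which $Y'_Q\hat Y^Q$ is nearest to the previous ground truth on $Q$. At any level, an edge is *wrong* if its observation contradicts the ground truth of that level. The first two lemmas are deterministic.

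**Lemma 4.2.** *If a box $R$ has sides at most $m$ and contains $b$ wrong edges, then $H(\hat Y^R,Y|_R)\le3mb$.*

*Proof:* Suppose that an edge in direction $j$ lies on the path from $u$ to $v$. This determines the coordinates of $u$ after $j$ and those of $v$ before $j$. So the edge lies on at most $m|R|$ paths, and the average of $H(Y^w,Y|_R)$ over $w$ is at most $mb$. By the triangle inequality, the best $Y^u$ has average distance at most $2mb$ from the labelings $Y^w$. The same then holds for $\hat Y^R$, and a second use of the triangle inequality gives the claim. ∎

**Lemma 4.3.** *If the edge $QQ'$ is wrong after coarsening by $L$, then $Q\cup Q'$ contains at least $L^{d-1}/48$ wrong edges.*

*Proof:* Otherwise, by Lemma 4.2 with $m=4L$, each of the three solutions has error below $L^d/4$. Let $\sigma$ be the better sign for $\hat Y^R$. Then $\hat Y^Q_v\hat Y^R_v=\sigma Y'_Q$ on more than half of $Q$, and likewise for $Q'$. Hence $X'_{QQ'}=Y'_QY'_{Q'}$. ∎

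We next bound the indicator of a wrong edge by a low-degree polynomial.

**Lemma 4.4.** *For every edge $e$ at level $i\ge1$ there is a nonnegative polynomial $g_e(B)$ of degree $O(2^i)$ such that $\mathbf E_0g_e\le\pi_i$, and $g_e\ge1$ whenever $e$ is wrong.*

*Proof:* A level-$i$ node stands for a box of the original grid, which we call its region. Each $g_e$ will depend only on edges within $\ell_\infty$-distance 2 of the two regions of $e$. Color a level-$i$ edge by its direction and by its lower endpoint modulo 3. This uses $\Delta$ colors. Since regions have sides at least 10, the polynomials of one color depend on disjoint sets of bits.

*Level 1.* Put $b_0=(d+2)^2+2d+2$, so that $p^{b_0}=p\pi_1$. Let $g_e$ be the indicator that at least $b_0$ edges within distance 2 of the regions of $e$ are bad. It depends on $O(1)$ bits, so it has degree $O(1)$ and mean $O(p^{b_0})\le\pi_1$. One bad edge affects $O(1)$ cleaned observations. If $L_0$ is large enough, Lemma 4.3 therefore gives $g_e=1$ whenever $e$ is wrong.

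Now let $e'=QQ'$ be an edge at level $i+1$, and write $R=Q\cup Q'$ and $L=L_i$. Each of the following constructions at most doubles the degree.

*The case $d=2$.* Let $g_{e'}$ be the sum of $g_eg_f$ over pairs of distinct edges of $R$ with the same color. If $e'$ is wrong, then $R$ has more than $\Delta$ wrong edges, so $g_{e'}\ge1$. The number of pairs is at most a constant $C_0$, so $\mathbf E_0g_{e'}\le C_0\max_e(\mathbf E_0g_e)^2$. For small $p$ we have $C_0\pi_1^2\le\pi_2/C_0$. Also $\pi_{i+1}=\pi_i^2$ for $i\ge2$. By induction, the means at every level $i\ge2$ are at most $\pi_i/C_0$.

*The case $d\ge3$.* Let

$$g_{e'}=\Big(96L^{1-d}\sum_{e\subset R}(g_e-\mathbf E_0g_e)\Big)^2.$$

By (3), the subtracted means total $O(L^d\pi_i)\le L^{d-1}/96$. So Lemma 4.3 gives $g_{e'}\ge1$ when $e'$ is wrong. Applying (2) to each color class, we get

$$\|g_{e'}\|_r\le CrL^{2-d}\max_e\|g_e\|_{2r}^2\qquad(r\ge1).$$

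We claim that $\|g_e\|_r\le\pi_ir^{2^{i-1}-1}$ for all $r\ge1$ at every level $i\ge2$. The level-1 polynomials are bounded by 1, so the norm at level 2 is at most $Crp\pi_2\le r\pi_2$. For $i\ge2$ we have $L_i^{2-d}\pi_i^2\le p^{(d-2)2^i}\pi_{i+1}$. The norm at level $i+1$ is therefore at most $C(2p)^{2^i}\pi_{i+1}r^{2^i-1}$, which proves the claim for small $p$. Taking $r=1$ completes the proof. ∎

*Proof of Theorem 4.1:* For $C$ large, every $g_e$ has degree at most $k$. So an edge at level $i\ge1$ is wrong with probability at most $\pi_i$. A cleaned edge is wrong only if $d$ of its disjoint paths contain bad edges, which has probability $O(p^d)$. Only $O(N/n)$ edges are left uncleaned.

Call a node $v$ of some level *missed* if $Y'_Q\hat Y^Q_v$ differs from its true label, where $Q$ is its box. At the last level, $Q$ is the whole grid. Up to one global sign, the output is correct outside the regions of missed nodes.

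By Lemma 4.2, level 0 has $O(p^dN+pN/n)$ missed nodes in expectation. By the same lemma and (3), level $i\ge1$ has $O(p^{d2^i}n_i^d)$. A level-$i$ region has at most $\prod_{j<i}(2L_j)^d\le2^{di}N/n_i^d$ nodes. The levels $i\ge1$ thus contribute $\sum_iO(2^{di}p^{d2^i}N)=O(p^dN)$. ∎

### 4.3 Lower Bound

A graph has *growth $(\kappa,d)$* if every ball of radius $r\ge1$ has at most $\kappa r^d$ vertices. The line graph of $[n]^d$ has this property, with $\kappa$ depending only on $d$.

**Theorem 4.5.** *Let $G$ be a connected graph whose line graph has growth $(\kappa,d)$. For all $0<p\le1/4$ and $k\ge1$ there is a $(k,p)$-independent noise under which every algorithm has error at least*

$$\frac N2\Big(1-\sqrt{D/N}\Big),\qquad\text{where }D=p^{-Ck^\alpha}.$$

*In particular, on $[n]^d$ with $1\le k\le cK$, the error is at least $(1-N^{-1/4})N/2$.*

The algorithm may know the noise distribution and take unlimited time. The theorem follows from a statement about percolation. For a vector $Z$ of bits on the vertices of a graph, a *zero cluster* is a connected set of vertices on which $Z$ vanishes.

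**Theorem 4.6.** *Let $\Gamma$ be a finite connected graph of growth $(\kappa,d)$. For all $0<\varepsilon\le1/2$ and $k\ge1$ there is a $(k,\varepsilon)$-independent $Z$ on the vertices of $\Gamma$ such that, with probability 1, every zero cluster has diameter at most $\varepsilon^{-Ck^\alpha}$ in $\Gamma$.*

*Proof of Theorem 4.5:* Apply Theorem 4.6 to the line graph with $\varepsilon=2p$. The edges with $Z_e=0$ then divide $V$ into components of at most $D$ nodes. Put $B_e=Z_eU_e$, where the $U_e$ are independent fair bits. This noise is $(k,p)$-independent.

Draw $Y$ uniformly and reveal $Z$ to the algorithm. Given $Z$ and $X$, the labels on each component are known up to a sign, and these signs are independent and uniform. Hence $\mathbf E\langle\hat Y,Y\rangle^2\le DN$. The bound follows because $H(\hat Y,Y)=(N-|\langle\hat Y,Y\rangle|)/2$. ∎

The rest of this section proves Theorem 4.6. We call the vertices of $\Gamma$ points. We start from the all-ones vector, which has no zero clusters but has the wrong moments. Each round keeps the current vector only on a system of thin random walls. This preserves disconnection and shrinks the moments. Between the walls we place a new vector, whose moments cancel the lowest-order ones that remain.

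**Two Tools:** The first lemma provides the walls.

**Lemma 4.7.** *For $1\le\tau\le r$ there is a random partition of the points into sets of diameter at most $r$, in which each ball of radius $\tau$ is split with probability at most $C_1\tau\ln(2r)/r$. The part containing $y$ is determined by independent variables attached to the points within distance $2r$ of $y$.*

*Proof:* Order the points. Give each point $x$ an independent exponential variable $\xi_x$ of rate $\mu=(2/r)\ln(\kappa(2r)^{d+1})$. Assign $y$ to the first $x$ with $\mathrm{dist}(x,y)\le\min(\xi_x,r/2)$. The claims about diameter and locality are immediate.

Fix $y$ and consider the points within distance $2r$ of it. Except with probability $1/(2r)$, they all have $\xi_x\le r/2$. Take the first of them with $\xi_x\ge\mathrm{dist}(x,y)-\tau$. By memorylessness, it has $\xi_x\ge\mathrm{dist}(x,y)+\tau$, except with probability $2\mu\tau$. When neither exception occurs, the whole ball of radius $\tau$ around $y$ is assigned to this $x$. ∎

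The second lemma provides the vector between the walls.

**Lemma 4.8 (Moment Lemma).** *Let $g$ have degree at most $s$, with $\mathbf E_0g=0$ and $\|g\|_2^2\le(\varepsilon/9)^{s+2}$. There is a probability density $\varphi$, relative to independent bits of mean $\varepsilon$, such that $\hat\varphi(S)=\hat g(S)$ for $1\le|S|\le s$, and $\mathrm{Inf}_x(\varphi)\le4\,\mathrm{Inf}_x(g)$ for all $x$.*

*Proof:* Let $\mathcal K$ be the set of polynomials $v$ of degree at most $s$ with $\|v\|_2\le2\|g\|_2$ and $\mathrm{Inf}_x(v)\le4\,\mathrm{Inf}_x(g)$ for all $x$. It is nonempty, compact and convex. Put $\nu(v)=\max(0,-1-v)$, and let $\Pi$ be the orthogonal projection onto degrees $0,\dots,s$. We show that $v\mapsto g-\Pi\nu(v)$ maps $\mathcal K$ into itself.

Let $\mathcal E_x$ be the event that $|v|>1$ for at least one of the two values of $z_x$. Its probability is at most $4\|g\|_2^2/\varepsilon\le(\varepsilon/9)^s/16$. By Cauchy–Schwarz and (1), every $v'$ of degree at most $s$ therefore satisfies $\|v'1_{\mathcal E_x}\|_2\le\|v'\|_2/2$. We also have

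$$|\nu(v)|\le|v|\,1_{\mathcal E_x},\qquad|\partial_x\nu(v)|\le|\partial_xv|\,1_{\mathcal E_x}.$$

Thus $\|\nu(v)\|_2\le\|g\|_2$ and $\mathrm{Inf}_x(\nu(v))\le\mathrm{Inf}_x(g)$. Projection increases neither quantity, so the triangle inequality places $g-\Pi\nu(v)$ in $\mathcal K$.

By Brouwer's theorem the map has a fixed point $v$. Let $\varphi=\max(0,1+v)=1+v+\nu(v)$. Then $\varphi\ge0$, $\Pi\varphi=1+g$, and $|\partial_x\varphi|\le|\partial_xv|$. ∎

**The Scales:** We choose a large integer $l_0$, and then a large constant $A$, both depending only on $d$ and $\kappa$. Put $\Lambda=A\ln(1/\varepsilon)$. Let $\lambda=2$ if $d=2$, and $\lambda=1$ otherwise. Define

$$f(t)=\frac{t^{\alpha+1/4}}{1+t^{1/4}},\qquad u(t)=e^{\Lambda f(t)},\qquad u_l(t)=u(t)e^{-t/2^l},$$

$$s_l=(l/l_0)^2,\qquad r_l=u(s_l)^\lambda,\qquad\omega_l=\Lambda^2l^{2\alpha},\qquad\theta_l=\frac{\omega_lr_{l-1}}{10r_l},\qquad h_l=\frac{\omega_1\cdots\omega_l}{r_l}.$$

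Thus $r_0=h_0=1$ and $h_l=10\theta_lh_{l-1}$. For $l>l_0$, let $j(l)$ be the least $j$ with $2s_j\ge s_l$, and put $\rho_l=\omega_l^{\,l}\,r_{j(l)}$.

Round $l$ works at length $r_l$, with walls of density at most $\theta_l$. It cancels the moments of order below $s_l$, using corrections of diameter $\rho_l$. The following inequalities are checked in Appendix A.

**Lemma 4.9.** *The constants $l_0$ and $A$ can be chosen so that the following hold.*

- **(S1)** *For $l\ge1$, we have $\theta_l\le1/(8l^2)$, $s_l\le l^2\le\omega_l$ and $\omega_l\ge300\max(1,C_1\ln(2r_l))$. For $l>l_0$, we have $s_l\le2s_{l-1}$.*
- **(S2)** *For $t\ge1$ and $l\ge0$, we have $u_0(t)\ge(\kappa^2/\varepsilon)^t$ and $u_l(t+1)\ge2u_l(t)$.*
- **(S3)** *For $l>l_0$, we have $\kappa\rho_l^dh_l^2u(s_l)\le(\varepsilon/9)^{s_l+2}$ and $\rho_l\le r_l/4$.*
- **(S4)** *For $l\ge1$ and $a,b\ge\max(1,s_{l-1})$, we have $u(a+b)\ge J_l\,u(a)u(b)$, where $J_l=4^{l+2}\kappa r_l^dh_{l-1}^2/\theta_l^2$.*

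**The Construction:** A set is *$r$-connected* if it becomes connected when its points at distance at most $r$ are joined. A random vector is *$r$-dependent* if its restrictions to any two sets at distance greater than $r$ are independent. We build vectors $Z^l$, with moments $M_l(S)=\mathbf E\chi_S(Z^l)$, that satisfy three invariants.

- **(I1)** $M_l(S)=0$ whenever $1\le|S|<s_l$.
- **(I2)** $Z^l$ is $r_l$-dependent, and its zero clusters have diameter at most $r_l$.
- **(I3)** For every point $x$ and integer $t\ge1$, the sum of $M_l(S)^2$ over $r_l$-connected sets $S\ni x$ of size $t$ is at most $h_l^2u_l(t)$.

These prove Theorem 4.6. Indeed, the first $l$ with $s_l>k$ has $s_l\le2k$, and so $r_l\le e^{2\Lambda(2k)^\alpha}$.

By (I2), $M_l(S)$ factors over the $r_l$-connected components of $S$. With (I1), this gives

$$1\le|S|<2s_l\ \text{ and }\ M_l(S)\ne0\quad\Longrightarrow\quad S\text{ is }r_l\text{-connected}.\tag{4}$$

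Let $Z^0$ be the all-ones vector. At most $\kappa^{2t}$ connected sets of size $t$ contain $x$, and each has $M_0(S)^2\le\varepsilon^{-t}$. So (I3) follows from (S2). The other two invariants are trivial.

Round $l\ge1$ makes three choices, using fresh randomness for each.

1. Partition the points into *cells* by Lemma 4.7, with $\tau=3r_{l-1}$ and $r=r_l/10$. The *wall* $F$ consists of the points whose ball of radius $\tau$ is split. By (S1), $\tau\le r$ and $\Pr[x\in F]\le\theta_l$.
2. Partition the points into *patches* by Lemma 4.7, with $\tau=\rho_l/\omega_l$ and $r=\rho_l$. If $l\le l_0$, use singletons instead.
3. On each patch $Q$, independently draw bits with a density $\varphi_Q$, which depends only on $l$ and $Q$ and is chosen below. If $l\le l_0$, use $\varphi_Q=1$.

Let $Z^l$ equal $Z^{l-1}$ on $F$, and let it equal the patch bits elsewhere.

Condition on the two partitions, which we call the *layout*. A *piece* is a nonempty set $P$ of one of two kinds. An $r_{l-1}$-connected subset of $F$ is a piece with weight $w(P)=M_{l-1}(P)$. A subset of $Q\setminus F$, for a patch $Q$, is a piece with weight $w(P)=\hat\varphi_Q(P)$. The pieces of a set $S$ are the $r_{l-1}$-connected components of $S\cap F$ and the nonempty sets $(S\cap Q)\setminus F$. By (I2) for the previous round,

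$$\mathbf E[\chi_S(Z^l)\mid\text{layout}]=\prod_{P\text{ a piece of }S}w(P).\tag{5}$$

**Analysis of a Round:** We prove the next three lemmas for round $l$, assuming them for all earlier rounds.

**Lemma 4.10.** *The densities $\varphi_Q$ can be chosen so that (I1) holds and, for every layout:*

*(a) every piece with fewer than $s_{l-1}$ points has weight zero;*

*(b) the sum of $w(P)^2$ over pieces $P\ni y$ of size $t$ is at most $h_{l-1}^2u_{l-1}(t)$, and is at most $64\theta_l^2$ times this quantity if $y\notin F$.*

*Proof:* For pieces inside $F$, (a) and (b) are (I1) and (I3) of the previous round. If $l\le l_0$, all other pieces have weight zero and (I1) is vacuous. So let $l>l_0$. Call $S$ *active* if $1\le|S|<s_l$ and $M_{l-1}(S)\ne0$.

We first show that an active set has diameter at most $\rho_l/\omega_l$. Let $j=j(l)$, which is at most $l-1$ by (S1). If $j<i<l$, then $|S|<2s_{i-1}$. By (a) and (5) for round $i$, only layouts in which $S$ is a single piece contribute to $M_i(S)$. So $M_i(S)\ne0$ implies either that $M_{i-1}(S)\ne0$, or that $i>l_0$ and $\operatorname{diam}S\le\rho_i$. Descend from $i=l-1$. If the second alternative never occurs, then $M_j(S)\ne0$, and (4) gives $\operatorname{diam}S\le s_lr_j$. In either case the diameter is at most $\omega_l^{\,l-1}r_j=\rho_l/\omega_l$.

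An active set therefore lies in one patch with probability at least $1/2$. Independently, it avoids $F$ with probability at least $1-s_l\theta_l\ge1/2$. For active $S$, define

$$\beta(S)=-M_{l-1}(S)\,\frac{\Pr[S\subseteq F]}{\Pr[S\cap F=\emptyset\text{ and }S\text{ lies in one patch}]},$$

and let $\beta(S)=0$ for all other sets. Then $|\beta(S)|\le4\theta_l|M_{l-1}(S)|$. Active sets are $r_{l-1}$-connected by (4), so (I3) gives

$$\sum_{S\ni y,\ |S|=t}\beta(S)^2\le16\theta_l^2h_{l-1}^2u_{l-1}(t).\tag{6}$$

For a patch $Q$, put $g_Q=\sum_{S\subseteq Q}\beta(S)\chi_S$. Sum (6) over $t<s_l$, using (S2), and over the at most $\kappa\rho_l^d$ points of $Q$. This gives $\|g_Q\|_2^2\le\kappa\rho_l^dh_l^2u(s_l)$. By (S3), the Moment Lemma applies with $s$ the largest integer strictly below $s_l$. Let $\varphi_Q$ be the resulting density.

Part (a) holds because sets with fewer than $s_{l-1}$ points are not active. For $t<s_l$, part (b) follows from (6). For $t\ge s_l$, the sum in (b) is at most

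$$\mathrm{Inf}_y(\varphi_Q)\le4\,\mathrm{Inf}_y(g_Q)\le64\theta_l^2h_{l-1}^2\sum_{1\le t'<t}u_{l-1}(t')\le64\theta_l^2h_{l-1}^2u_{l-1}(t).$$

Since $64\theta_l^2\le1$, the first bound in (b) holds off the wall as well.

Finally, let $1\le|S|<s_l$. Since $s_l\le2s_{l-1}$, part (a) shows that (5) vanishes unless $S$ is a single piece. Therefore

$$M_l(S)=\Pr[S\subseteq F]\,M_{l-1}(S)+\Pr[S\cap F=\emptyset\text{ and }S\text{ lies in one patch}]\,\beta(S)=0.\qquad∎$$

**Lemma 4.11.** *Invariant (I2) holds.*

*Proof:* The bit $Z^l_x$ is determined by $Z^{l-1}_x$, the cell and patch of $x$, and the bits drawn on that patch. We may draw those bits from a seed attached to the first point of the patch. Since $\rho_l\le r_l/4$, all the fresh variables involved lie within distance $r_l/2$ of $x$. Hence $Z^l$ is $r_l$-dependent.

Suppose that $x,x'\notin F$ are joined by a path of zeros whose interior lies in $F$. The interior is empty or is a zero cluster of $Z^{l-1}$. So $\mathrm{dist}(x,x')\le r_{l-1}+2\le3r_{l-1}$. Because $x\notin F$, the two points are in the same cell.

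Now take a zero cluster of $Z^l$. If it lies in $F$, its diameter is at most $r_{l-1}$. Otherwise, its points outside $F$ all lie in one cell, and each remaining point is within $r_{l-1}+1$ of one of them. The diameter is then at most $r_l/10+2(r_{l-1}+1)\le r_l$. ∎

It remains to control the higher moments, which later rounds will have to cancel.

**Lemma 4.12.** *Invariant (I3) holds.*

*Proof:* Fix $x$, $t$ and a layout. Let $W$ be the sum of the squares of (5) over $r_l$-connected sets $S\ni x$ of size $t$. By Lemma 4.10(b), sets that form a single piece contribute at most $(1_{x\in F}+64\theta_l^2)h_{l-1}^2u_l(t)$.

Consider a set with $m+1\ge2$ pieces. List its points piece by piece, in a fixed order within each piece, starting with the piece that contains $x$. Scan the list from the beginning. On reaching a point, append every unlisted piece within distance $r_l$ of it. Since $S$ is $r_l$-connected, every piece is eventually listed.

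Record the sizes $t_0,\dots,t_m$ of the pieces, and the positions of the $m$ points at which pieces were appended. These positions form a nondecreasing sequence in $[t]$. So the number of possible records is at most

$$\binom{t-1}{m}\binom{t+m-1}{m}\le\binom{2t}{m}^2.$$

Fix a record and sum over the pieces from last to first. Each piece after the first meets a ball of radius $r_l$ that is determined by the earlier pieces. By Lemma 4.10(b), the record contributes at most

$$h_{l-1}^2\,(\kappa r_l^dh_{l-1}^2)^m\prod_{i=0}^mu_{l-1}(t_i).$$

By Lemma 4.10(a), we may assume that every $t_i\ge\max(1,s_{l-1})$. Then (S4) bounds the product by $J_l^{-m}u_{l-1}(t)$. So sets with several pieces contribute at most

$$h_{l-1}^2u_{l-1}(t)\sum_{m\ge1}\binom{2t}{m}^2\big(\theta_l^2\,4^{-l-2}\big)^m\le\theta_l^2h_{l-1}^2u_{l-1}(t)\,(1+2^{-l-2})^{4t}\le\theta_l^2h_{l-1}^2u_l(t).$$

Altogether, $W\le(1_{x\in F}+65\theta_l^2)h_{l-1}^2u_l(t)$. Now average over layouts. By the triangle inequality in $\ell_2$,

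$$\Big(\sum_SM_l(S)^2\Big)^{1/2}\le\mathbf E\sqrt W\le(1+\sqrt{65})\,\theta_lh_{l-1}\sqrt{u_l(t)}\le h_l\sqrt{u_l(t)}.\qquad∎$$

This completes the induction and proves Theorem 4.6.

## 5 Extensions

### 5.1 Noisy Node Observations

The full model of [10] also reveals each label, flipped independently with probability $q<1/2$. Error is then ordinary Hamming error, without a choice of sign. Put $\gamma=1-2q$. The same threshold holds, with $1/\gamma$ in place of $n$.

**Corollary 5.1.** *Let $0<\gamma\le p\le p_0$ and $n\ge p^{-d}/\gamma$, and put $K'=(\ln(1/\gamma)/\ln(1/p))^{1/\alpha}$. If $k\ge CK'$, a polynomial-time algorithm has error $O(p^dN)$ under every $(k,p)$-independent edge noise. If $1\le k\le cK'$, some such noise forces error at least $(1-\sqrt\gamma)N/2$.*

*Proof:* Cover the grid by at most $2^dN/m^d$ cubes of side $m=\lceil p^{-d}/\gamma\rceil$, and run Algorithm 1 on each. Since $\ln m=O(\ln(1/\gamma))$, the expected error in a cube is $O(p^dm^d)$ up to sign. Choose the sign by a vote of the node observations, as in [10]. The error exceeds $m^d/4$ with probability $O(p^d)$. Otherwise, the vote for the better sign has mean at least $\gamma m^d/2$ and variance at most $m^d$. It then fails with probability at most $4/(\gamma^2m^d)=O(p^d)$.

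For the lower bound, take the noise of Theorem 4.5, with $c$ small enough that $D\le\gamma^{-1/2}$. The two signs of a component give laws for its node observations that are within $D\gamma$ in total variation. So each node is mislabeled with probability at least $(1-D\gamma)/2$. ∎

If $\gamma>p$, we can add node noise until $\gamma=p$. So the $O(p^dN)$ guarantee then holds on large grids with $k$ depending only on $d$.

### 5.2 The Two-Step Algorithm

For $d=2$, the algorithm of [10] already works at the optimal order of independence. Its first step maximizes agreement with the edge observations. The analysis in [10, Section 4.2] charges the error to simple dual cycles in which at least half the edges are bad. For cycles of length at most $2k$, its union bound involves at most $k$ edges at a time. These cycles therefore still contribute $O(p^2N+p\sqrt N)$.

By averaging, any longer such cycle has $2k$ consecutive edges of which at least $k$ are bad. There are $O(kN9^k)$ simple dual paths of length $2k$, so this happens with probability $O(kN(36p)^k)$. For small $p$ and $k\ge CK$, that probability is at most $p^2$, and the error bound is unchanged.

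### 5.3 Percolation Crossings

**Corollary 5.2.** *For every $\varrho\in(0,1)$ there is $c_\varrho>0$ such that, for large $n$, the $n\times n$ grid carries two $(\lfloor c_\varrho\ln n\rfloor,\varrho)$-independent site percolations, one of which always has an open left-right crossing while the other never does.*

*Proof:* Use Theorem 4.6 with $d=2$ and $\varepsilon=\min(\varrho,1-\varrho)$, choosing $c_\varrho$ so that zero clusters have diameter below $n-1$. Changing zeros to ones independently raises the density of ones to any larger value. This preserves $k$-wise independence and the diameter bound.

To prevent a crossing, let $\Gamma$ be the grid and declare the zeros open. To force one, let $\Gamma$ be the grid with diagonals and declare the zeros closed. Then no closed path of $\Gamma$ joins the top to the bottom, so an open path joins the left to the right. ∎

Combined with the upper bound in [6, Theorem 20], this shows that the independence needed to determine the crossing probability to within $1/2$ is $\Theta(\log n)$ at every fixed non-critical density.

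### 5.4 Semi-Random Models

The proof of Theorem 4.1 uses only the fact that every incorrect observation lies on a bad edge. So the theorem also holds against the adversary of [10], who sees $B$ and chooses the observations on bad edges. In particular, the algorithm needs only an upper bound $p$ on the noise rate, since a sparser $B$ can be padded with independent bits.

## 6 Discussion

On an expander, the rate of the noise is enough to guarantee recovery. On a large grid with uninformative nodes, the noise can look independent on every set of $k$ edges and still destroy all long-range information. We have determined how large $k$ must be to rule this out, and the answer decreases with the dimension.

Several questions remain. We have not identified the leading constant of the threshold. Our upper bound assumes small $p$, and it may extend to all noise rates at which independent noise permits recovery. For $d\ge3$, we do not know whether maximizing agreement with the observations succeeds with as little independence as Algorithm 1. Finally, the noise in our lower bound comes from a fixed-point theorem, and an efficiently samplable version would be useful for testing inference algorithms.

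## A Proof of Lemma 4.9

Write $f(t)=t^\alpha\psi(t)$, where $\psi(t)=t^{1/4}/(1+t^{1/4})$. The function $\psi$ is increasing, and $\psi(2t)-\psi(t)\ge ct^{-1/4}$ for $t\ge1/2$. Differentiating gives

$$t^{\alpha-1}\psi(t)\le f'(t)\le(\alpha+1)t^{\alpha-1}.$$

Since $2^\alpha=d$,

$$f(t)-d\,f(t/2)\ge ct^{\alpha-1/4}\qquad(t\ge1).\tag{7}$$

For $1\le a\le b$, convexity gives $(a+b)^\alpha\ge b^\alpha+(d-1)a^\alpha$. Therefore

$$f(a+b)\ge f(b)+(d-1)a^\alpha\psi(2a)\ge f(b)+(d-1)f(a)+ca^{\alpha-1/4}.\tag{8}$$

Take $l_0\ge3$ and put

$$R_l=\ln r_l,\qquad a_l=\max(1,s_{l-1}),\qquad\eta_l=\Lambda a_l^{\alpha-1/4}/l_0.$$

Then $s_l\le2a_l$, $l\le2l_0\sqrt{a_l}$ and $s_l-s_{l-1}\le4\sqrt{a_l}/l_0$. The upper bound on $f'$ gives $R_l-R_{l-1}=O(\eta_l)$. Also $\eta_l\ge\Lambda(l/2l_0)^{3/2}/l_0$. So once $A$ is large in terms of $l_0$, we have $l\le l\ln\omega_l\le\eta_l$ for all $l\ge1$. The constants in $O(\eta_l)$, here and below, do not depend on $l_0$ or $A$.

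**(S4):** By the definitions,

$$\ln J_l=dR_l-2R_{l-1}+2(R_l-R_{l-1})+O(\eta_l)=(d-2)R_{l-1}+O(\eta_l).$$

Note that $(d-2)\lambda=d-2$. For $a,b\ge a_l$, inequality (8) therefore gives

$$\ln\frac{u(a+b)}{u(a)u(b)}\ge(d-2)R_{l-1}+cl_0\eta_l.$$

This exceeds $\ln J_l$ when $l_0$ is large.

**(S3):** Let $l>l_0$, $j=j(l)$ and $s=s_l$, so that $s\ge a_l\ge1$. Since $s_{j-1}<s/2$, we have $R_j\le\lambda\Lambda f(s/2)+O(\eta_l)$. Hence

$$\ln\big(\kappa\rho_l^dh_l^2u(s)\big)\le-\Lambda\Big[\lambda\big(f(s)-d\,f(s/2)\big)+(\lambda-1)f(s)\Big]+O(\eta_l).$$

For large $l_0$, inequality (7) bounds the right side by $-\frac\Lambda2\big[cs^{\alpha-1/4}+(\lambda-1)s\big]$. If $d=2$ then $\lambda-1=1$, and if $d\ge3$ then $\alpha-1/4>1$. In both cases the bound is at most $-c'\Lambda s$ for a constant $c'>0$. For large $A$, this is at most $(s+2)\ln(\varepsilon/9)$. The claim $\rho_l\le r_l/4$ follows, because $h_l\ge1/r_l$ and $\rho_l^d\ge\rho_l^2$.

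**(S1):** We have

$$f(s_l)-f(s_{l-1})\ge\psi(s_1)s_1^{\alpha-1}(s_l-s_{l-1})\ge c''l,$$

where $c''>0$ depends only on $d$ and $l_0$. So $\theta_l\le\Lambda^2l^{2\alpha}e^{-c''\Lambda l}\le1/(8l^2)$ for large $A$. The bounds on $\omega_l$ follow from $\alpha\ge1$ and $R_l\le2\Lambda l^{2\alpha}$. For $l>l_0$ we have $s_l/s_{l-1}\le(1+1/l_0)^2\le2$.

**(S2):** For $t\ge1$ we have $f(t)\ge t/2$ and $f'(t)\ge1/2$. Both claims follow for large $A$. ∎

## References

[1] E. Abbe, L. Massoulié, A. Montanari, A. Sly, and N. Srivastava. Group synchronization on grids. arXiv:1706.08561, 2017.

[2] N. Alon, A. Andoni, T. Kaufman, K. Matulef, R. Rubinfeld, and N. Xie. Testing $k$-wise and almost $k$-wise independence. In *STOC*, 2007.

[3] N. Alon and A. Nussboim. $k$-wise independent random graphs. arXiv:0804.1268, 2008.

[4] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. In *FOCS*, 1996.

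[5] K. Bello and J. Honorio. Exact inference in structured prediction. arXiv:1906.00451, 2019.

[6] I. Benjamini, O. Gurel-Gurevich, and R. Peled. On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261, 2012.

[7] D. Doron, J. Murtagh, S. Vadhan, and D. Zuckerman. Spectral sparsification via bounded-independence sampling. arXiv:2002.11237, 2020.

[8] D. Foster, D. Reichman, and K. Sridharan. Inference in sparse graphs with pairwise measurements and side information. arXiv:1703.02728, 2017.

[9] P. Gács. Reliable computation with cellular automata. *Journal of Computer and System Sciences*, 32, 1986.

[10] A. Globerson, T. Roughgarden, D. Sontag, and C. Yildirim. Tight error bounds for structured prediction. arXiv:1409.5834, 2014.

[11] A. Heidari, I. Ilyas, and T. Rekatsinas. Approximate inference in structured instances with noisy categorical observations. arXiv:1907.00141, 2019.

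[12] N. Linial and M. Saks. Low diameter graph decompositions. *Combinatorica*, 13, 1993.

[13] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[14] R. O'Donnell and Y. Zhao. On closeness to $k$-wise uniformity. arXiv:1806.03569, 2018.
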